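# Hash Power Steering for Blockchain-Based Federated Learning: The Optimal Trade-off Between Mining Latency and Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how the allocation of hash power affects model training in blockchain-based federated learning (BFL). In multi-server BFL, the edge servers run $\phi$ consensus rounds with a matrix $\Lambda$, and one leader writes its inexact update into the next block. When the mining race selects the leader, the hash allocation decides whose consensus error enters the model. Equal shares minimize the mining latency, and with full-batch gradients they give the rate $\Theta(K^{-1/2})$ after $K$ blocks. We show that an arbitrarily small relative latency overhead $\rho$ improves this to order $K^{-2/3}\big((\operatorname{tr}\Lambda^{2\phi}-1)/\rho\big)^{1/3}$, using a policy that observes only who won earlier races. More generally, we determine the optimal nonconvex rate up to universal constants, for every $K$, $\phi$ and mini-batch noise level. The characterization covers all $\rho\le1$ on vertex-transitive networks and all $\rho\le 1/M$ on arbitrary networks of $M$ servers. Our main tool is a sampling theorem: tilting each draw from a centered family of vectors in the unit ball by a factor within $1\pm\delta$ can keep the covariance of every partial sum below $O(\delta^{-2})I$, in any dimension and over any horizon.

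## I. Introduction

Blockchain-based federated learning (BFL) replaces the central aggregator of federated learning (FL) with a shared ledger. In the architecture of Nguyen, Hosseinalipour, Love, Pathirana and Brinton [1], edge servers (ESs) collect gradients from mobile devices (MDs) and mix them through finitely many peer-to-peer (P2P) consensus rounds. A leader ES then updates the global model with its own imperfect average. Two ways of choosing the leader appear in [1]: random sampling, and promoting the fastest miner of the previous round.

The system latency in [1] is minimized over several resources, including hash power, subject to a bound on the average squared gradient norm. Hash power enters the latency but plays no role in the convergence analysis. Yet if the fastest miner leads, the hash allocation is the probability law of the leader. This raises the question that we answer: *how much faster can the model converge if a given fraction of extra mining latency is spent on steering the race?*

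### A. Related Works

*1) BFL and consensus-based FL:* Mining latency in BFL was analyzed in [2] and optimized in [1]. The analyses in [1], [3] control the consensus error through the number of P2P rounds. In particular, [1] obtains the rate $O(K^{-1/2})$ with a number of P2P rounds per block that grows like $\log K$.

*2) Sampling order in stochastic gradient descent (SGD):* Random reshuffling attains the nonconvex rate $K^{-2/3}$ [4], and it has been applied to client participation [5]. Gradient-dependent orders were designed in [6]. Lower bounds for permutation-based methods were proved in [7], and sharper convex guarantees for reshuffling in [8]. Koloskova et al. [9] reduced the analysis of any order to partial sums over short windows, and we use their idea. Self-repellent walks [10] use the sampling history to lower the asymptotic variance.

*3) Balancing with biased coins:* Correcting an imbalance by a bounded bias goes back to Efron [11]. Dwivedi et al. [12] used densities within $1\pm\delta$ to obtain polylogarithmic discrepancy for boxes. For general vectors, the self-balancing walk [13] chooses signs by linear feedback, and its variance bound is logarithmic in the horizon. The logarithm was removed in [14], with no requirement that the signs be nearly fair. An offline trade-off between balance and randomness was given in [15].

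### B. Motivations and Key Contributions

These works leave three gaps.

- Permutation-based orders exclude an ES once it has led in the current epoch. A race can implement this only with zero hash shares, which have infinite latency in the model of [1].
- Reshuffling bounds see the network only through its slowest consensus mode.
- To our knowledge, no lower bound relates the convergence rate to the deviation from a fair lottery.

Our contributions are as follows.

1. We determine the optimal rate under a mining latency budget as an explicit function of the whole spectrum of $\Lambda$ (Theorem 1). The lower bound holds even for policies that know the loss functions. The matching policy uses no data.
2. We prove a steering theorem for nearly fair lotteries that has no logarithmic loss (Theorem 2).
3. On rings and tori with incomplete consensus, we show that changing each share by at most 50% is as good, up to constants, as any leader selection rule (Theorem 3).

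Table I compares the guarantees. There, $\lambda$ is the largest modulus of an eigenvalue of $\Lambda$ on $\mathbf 1^\perp$. Note that $\operatorname{tr}\Lambda^{2\phi}-1\le M\lambda^{2\phi}$.

**Table I. Rates for large $K$ with full-batch gradients.**

| Leader rule | P2P rounds | Latency overhead | Rate |
|---|---|---|---|
| Analysis of [1] | order $\log K$ | not linked to the rate | $O(K^{-1/2})$ |
| Equal shares | any $\phi$ | $0$ | $\Theta(\lambda^{\phi}K^{-1/2})$ |
| Reshuffling, via [4] | any $\phi$ | infinite | $O((M\lambda^{2\phi})^{1/3}K^{-2/3})$ |
| This work | any $\phi$ | any small $\rho$ | $\Theta(((\operatorname{tr}\Lambda^{2\phi}-1)/\rho)^{1/3}K^{-2/3})$ |

### C. Paper Organization

Section II gives the system model, and Section III the latency model and the main result. Section IV designs the policy, Section V evaluates it on rings and tori, and Section VI concludes. Proofs are in the appendices. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are positive and universal.

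## II. System Model

### A. Overall System Architecture

There are $M\ge2$ ESs. Each global round $k=0,\dots,K-1$ has four steps.

1. *Mining race:* A provider divides a hash pool $\Psi$ into shares $\Psi_m^{(k)}$. Solving times are independent exponentials with rates proportional to the shares. The winner $m_k$ therefore satisfies
$$\mathbb P(m_k=m\mid\mathcal F_k)=p^{(k)}_m:=\Psi^{(k)}_m/\Psi,$$
where $\mathcal F_k$ is the entire history before the race, including the shares.
2. *Local training:* Each ES forms the aggregated mini-batch gradient of its MDs and its offloaded data.
3. *Consensus:* The ESs run $\phi\ge0$ linear consensus rounds with matrix $\Lambda$.
4. *Block generation:* ES $m_k$ updates the model and publishes it.

This specializes [1] to one local SGD iteration per round, with fixed datasets and associations. We credit hash power to the ES on whose behalf it mines, and we assume that propagation delays do not affect the winner.

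### B. Federated Learning Model

Let $f_m:\mathbb R^d\to\mathbb R$ be the loss of the data served by ES $m$, scaled so that the global loss is $F=\frac1M\sum_mf_m$. Put $W=\Lambda^\phi$. With a constant step size $\eta\ge0$, the update is

$$w^{(k+1)}=w^{(k)}-\eta\sum_{j=1}^MW_{m_kj}\big(\nabla f_j(w^{(k)})+\nu_j^{(k)}\big),\tag{1}$$

where $\nu_j^{(k)}$ is the mini-batch noise. As in [1], the training error is

$$\mathcal E=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(w^{(k)})\|^2 .$$

For a function $b$ on the ESs, we write $\operatorname{av}[b]=\frac1M\sum_mb(m)$.

**Assumption 1 (Consensus Weights).** $\Lambda$ is symmetric and entrywise nonnegative, and $\Lambda\mathbf 1=\mathbf 1$.

**Assumption 2 (Loss Functions).** Each $f_m$ is $\beta$-smooth, and $F(w^{(0)})-\inf F\le\Delta$, where $\beta,\Delta>0$. For all $w$, we have $\frac1M\sum_m\|\nabla f_m(w)-\nabla F(w)\|^2\le\zeta^2$.

**Assumption 3 (Mini-batch Noise).** Given $\mathcal F_k$ and $m_k$, the vectors $\nu^{(k)}_j$ are independent and centered, with second moments at most $\sigma^2$.

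An *instance* is a choice of dimension, losses, initial model and noise satisfying Assumptions 2 and 3.

### C. Spectral Quantities

**Definition 1 (Residual Spectrum).** Let $\psi_1,\dots,\psi_{M-1}\perp\mathbf 1$ satisfy $W\psi_j=\omega_j\psi_j$ and $\operatorname{av}[\psi_i\psi_j]=\mathbf 1\{i=j\}$. Order them so that $\mu_j=\omega_j^2$ is nonincreasing, and set $\mu_M=0$. Define

$$\Gamma_r=\sum_{j\le r}\mu_j,\qquad\Gamma=\Gamma_{M-1}=\operatorname{tr}\Lambda^{2\phi}-1,\qquad\sigma_\phi^2=\frac{\sigma^2(1+\Gamma)}M .$$

**Definition 2 (Coherence).** Let $\kappa$ be the maximum of $\Gamma_r^{-1}\sum_{j\le r}\mu_j\psi_j(m)^2$ over all $m$ and all $r\ge1$ with $\mu_r>\mu_{r+1}$. If there is no such $r$, let $\kappa=1$.

Since $\operatorname{av}[\psi_j^2]=1$, we have $1\le\kappa\le M$. Call the network *vertex-transitive* if $\Lambda$ is invariant under a transitive group of permutations. In that case $\kappa=1$: for the above $r$, the matrix $\sum_{j\le r}\mu_j\psi_j\psi_j^\top$ is invariant under the same group, so its diagonal is constant.

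## III. System Latency Model

### A. Latency of Block Mining

In [1], the part of the mining latency that depends on the allocation is proportional to the total block generation latency $T^{\mathsf{gen},(k)}=\sum_m\hbar/\Psi_m^{(k)}$, where $\hbar$ is the work per block. Equal shares attain its minimum, $T^{\mathsf{gen}}_{\min}=\hbar M^2/\Psi$.

Define the *tilt* $t_m^{(k)}=Mp_m^{(k)}-1$. Since $\operatorname{av}[t^{(k)}]=0$, the relative overhead is

$$O^{(k)}:=\frac{T^{\mathsf{gen},(k)}}{T^{\mathsf{gen}}_{\min}}-1=\operatorname{av}\Big[\frac{(t^{(k)})^2}{1+t^{(k)}}\Big].$$

### B. Formulation of the Hash Allocation Problem

A *policy* chooses the shares from the history, possibly at random. It is *$\rho$-admissible* if

$$|t_m^{(k)}|\le\tfrac12\ \text{ for all }m,k\text{ almost surely},\qquad\frac1K\sum_{k<K}\mathbb E\,O^{(k)}\le\rho .$$

The first condition keeps every ES in every race and keeps the leader unpredictable. It implies

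$$\tfrac23\operatorname{av}[(t^{(k)})^2]\le O^{(k)}\le2\operatorname{av}[(t^{(k)})^2].\tag{2}$$

Thus $\rho$ also measures the $\chi^2$ distance from a fair lottery, independently of the latency model. Let $\mathcal E^\star(K,\rho)$ be the infimum, over step sizes and $\rho$-admissible policies, of the worst-case value of $\mathcal E$ over instances.

### C. Convergence Analysis under a Latency Budget

Define

$$Q=\sqrt{\frac{\beta\Delta\sigma_\phi^2}K},\qquad\alpha_r=\sqrt{\frac{\beta\Delta\zeta^2\mu_r}K},\qquad\theta_r=\Big(\frac{\beta\Delta\zeta}K\Big)^{2/3}\Big(\frac{\Gamma_r}\rho\Big)^{1/3},$$

$$H=\min_{0\le r<M}(\alpha_{r+1}+\theta_r),\qquad R(K,\rho)=\min\Big\{\beta\Delta,\ \frac{\beta\Delta}K+Q+H\Big\}.$$

**Theorem 1 (Optimal Latency–Convergence Trade-off).** Let Assumption 1 hold, and let $\phi\ge0$, $K\ge1$ and $\rho>0$.

(a) There is an instance with convex quadratic losses on which every step size and every $\rho$-admissible policy give $\mathcal E\ge cR(K,\rho)$.

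(b) If $\rho\le1/\kappa$, there are a step size and a $\rho$-admissible policy that give $\mathcal E\le CR(K,\rho)$ on every instance. The policy observes only the past leaders, and its tilts never exceed $\sqrt{\kappa\rho}/2$.

Hence $\mathcal E^\star(K,\rho)\asymp R(K,\rho)$ for all $\rho\le1/\kappa$.

*Proof.* See Appendices A and B. ∎

The term $H$ describes how the budget should be spent. The $r$ slowest consensus modes are steered. They compete for one budget, so they cost the *sum* $\Gamma_r$, at the rate $K^{-2/3}$. The other modes are left to chance and cost their *maximum* $\mu_{r+1}$, at the rate $K^{-1/2}$. The mini-batch term $Q$ cannot be steered away.

**Corollary 1 (Threshold for the Overhead).** Let $\sigma=0$, and fix $\Lambda,\phi,\beta,\Delta,\zeta$ with $\zeta\mu_1>0$. With the best step size, equal shares have worst-case error $\Theta(K^{-1/2})$. Uniformly in $\rho\in(0,1]$,

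$$\mathcal E^\star(K,\rho)=\Theta\big(\min\{K^{-1/2},\ \rho^{-1/3}K^{-2/3}\}\big).$$

Steering therefore improves the order of convergence exactly when $\rho\sqrt K\to\infty$, which allows a vanishing overhead.

**Corollary 2 (Number of Blocks).** For $\rho\le1/\kappa$ and $\epsilon\le c\beta\Delta$, the least $K$ with $\mathcal E^\star(K,\rho)\le\epsilon$ is of order

$$\beta\Delta\left[\frac1\epsilon+\frac{\sigma_\phi^2}{\epsilon^2}+\min_{0\le r<M}\Big(\frac{\zeta^2\mu_{r+1}}{\epsilon^2}+\frac{\zeta\sqrt{\Gamma_r/\rho}}{\epsilon^{3/2}}\Big)\right].$$

*Proof of the corollaries.* See Appendix B. ∎

## IV. Hash Allocation Design

### A. The Steering Theorem

We attach to each ES a vector $a_m$ that describes its position in the slow consensus modes. The goal is to keep the sum of the leaders' vectors bounded without amplifying the other modes.

**Theorem 2 (Steering a Nearly Fair Lottery).** Let $a_1,\dots,a_M\in\mathbb R^r$ satisfy $\|a_m\|\le1$ and $\sum_ma_m=0$. Let $\delta\in(0,\frac12]$ and $n\ge1$. Algorithm 1 produces winners $m_1,\dots,m_n$ such that, for every $k\le n$:

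1. $|t^{(k)}_m|\le\delta$ for all $m$, and $\mathbb E\operatorname{av}[(t^{(k)})^2]\le\delta^2\operatorname{av}[\|a\|^2]$.
2. The sum $S_k=\sum_{l\le k}a_{m_l}$ satisfies $\mathbb E\,S_kS_k^\top\preceq C\delta^{-2}I$.
3. Every real function $b$ with $\operatorname{av}[b]=0$ satisfies $\mathbb E\big(\sum_{l\le k}b(m_l)\big)^2\le Ck\operatorname{av}[b^2]$.

*Proof.* See Appendix C. ∎

The order $\delta^{-2}$ is optimal. For $M=2$ and $a_m=\pm1$, any rule with tilts at most $\delta$ has $\mathbb ES_{k+1}^2\ge\mathbb ES_k^2-2\delta\sqrt{\mathbb ES_k^2}+1$. Hence $\max_{k\le n}\mathbb ES_k^2\ge\min\{n/2,\,1/(16\delta^2)\}$.

### B. Cascaded Feedback and Gaussian Replicas

A linear feedback as in [13] occasionally requests a tilt larger than $\delta$. Lowering the gain until this is unlikely ever to happen costs a factor $\log n$. We instead clip the request and pass the excess to a weaker controller, whose own excess goes to a third, and so on. Repeated clipping is familiar from nested saturation control [16] and Kashin representations [17]. The key point here is that the covariance of the excess shrinks geometrically along the cascade.

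Our proof of this fact needs Gaussian inputs. The provider therefore runs the cascade on simulated Gaussian *replicas*, which the next lemma ties to the real winners.

**Lemma 1 (Coupling).** Let $\bar q\in\mathbb R^M$ satisfy $|8\bar q(u)|\le\frac14$, and put $t_u=8(\bar q(u)-\operatorname{av}[\bar q])$. There is an explicit joint law of $(m,u,g)$ with the following properties. The index $u$ is uniform, $g\sim N(0,1)$ is independent of $u$, and $\mathbb P(m=i)=(1+t_i)/M$. Moreover,

$$\mathbb E\big[8(g+\bar q(u))\,b(u)\mid m\big]=b(m)\quad\text{whenever }\operatorname{av}[b]=0.\tag{3}$$

*Proof.* See Appendix C. ∎

Set $\tau=\delta/16$, $\tau_j=2^{-j}\tau$ and $c_j=\tau_j^2/16$. Let $\operatorname{clip}_j$ be the projection onto $[-\tau_j,\tau_j]$.

**Algorithm 1: Hash steering over a window of $n$ rounds**

Initialize $X^{i,j}=0\in\mathbb R^r$ for replicas $i\le n$ and levels $j\le n$. For $k=1,\dots,n$:

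1. For each $i$ and $u$, compute $q^i(u)=-\sum_j\operatorname{clip}_j(c_j\langle a_u,X^{i,j}\rangle)$. Let $\bar q=\frac1n\sum_iq^i$.
2. Run the race with tilts $t_u^{(k)}=8(\bar q(u)-\operatorname{av}[\bar q])$, and observe the winner $m_k$.
3. Independently for each $i$, draw $(u_k^i,g_k^i)$ from the law of $(u,g)$ given $m=m_k$ in Lemma 1.
4. For each $i$, set $v=a_{u^i_k}$ and $z=g^i_k$. Then, for $j=1,\dots,k$, perform in order
$$\ell\leftarrow c_j\langle v,X^{i,j}\rangle,\qquad X^{i,j}\leftarrow X^{i,j}+(z-\ell)v,\qquad z\leftarrow\ell-\operatorname{clip}_j(\ell).$$

The policy of Theorem 1(b) restarts Algorithm 1 every $n$ rounds, with $a_m\propto(\omega_j\psi_j(m))_{j\le r}$ and $\eta=1/(8\beta n)$. A round costs the provider $O(n^2Mr)$ operations, independently of the model dimension. The ESs run the protocol (1) unchanged.

## V. Performance Evaluation on Rings and Tori

We evaluate the trade-off analytically on the torus $\mathbb Z_L^D$, where $M=L^D$ and the ring is the case $D=1$. Each ES puts weight $\frac12$ on itself and $\frac1{4D}$ on each neighbor.

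**Theorem 3 (Tori).** Let $1\le\phi\le L^2/25$ and $N=M\phi^{-D/2}$. With constants that depend only on $D$,

$$H\asymp\min\Big\{\sqrt{\frac{\beta\Delta\zeta^2}K},\ \Big(\frac{\beta\Delta\zeta}K\Big)^{2/3}\Big(\frac N\rho\Big)^{1/3}\Big\}.\tag{4}$$

Moreover, there is an instance on which $\mathcal E\ge c_DR(K,1)$ for every step size and every rule, admissible or not, that selects $m_k$ before the mini-batches of round $k$ are drawn.

*Proof.* See Appendix D. ∎

In this range $\mu_1\asymp1$. With equal shares, the P2P rounds therefore improve the worst-case heterogeneity term by at most a constant factor. With steering, they reduce the effective number of servers from $M$ to $M\phi^{-D/2}$. The resulting $\epsilon^{-3/2}$ term in the block count is smaller than that of the reshuffling bound by a factor of order $\phi^{D/4}$ when $\rho$ is constant.

## VI. Conclusion

This paper determined how much convergence speed can be bought with mining latency in multi-server BFL. A small, data-independent tilt of the hash allocation changes the exponent of the heterogeneity term from $1/2$ to $2/3$. The relevant network parameter then changes from $\lambda^{2\phi}$ to $\operatorname{tr}\Lambda^{2\phi}-1$.

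Our lower bounds concern the update (1), constant step sizes and the criterion $\mathcal E$ of [1]. They do not cover control variates, multiple local steps or averaged outputs. For $1/\kappa<\rho\le1$, our bounds differ by a factor of at most $O((\kappa\rho)^{1/3})$. We have not optimized the constants or tested the policy numerically.

## Appendix A: Proof of Theorem 1(a)

### A. An Energy Inequality

**Lemma 2.** Let $1/K\le\gamma\le\frac12$. Let $X_0=0$ and $X_{k+1}=(1-\gamma)X_k+\xi_k$, where $\xi_k$ is square integrable and $\mathcal F_{k+1}$-measurable, with $\mathbb E[\xi_k^2\mid\mathcal F_k]\ge\frac12$. Put $\bar\xi_k=\mathbb E[\xi_k\mid\mathcal F_k]$, $V=\frac1K\sum_{k<K}\mathbb EX_k^2$ and $U=\frac1K\sum_{k<K}\mathbb E\bar\xi_k^2$. Then $\gamma V\ge1/48$ or $VU\ge1/1024$.

*Proof.* Expanding the square gives

$$\mathbb EX_{k+1}^2\ge(1-2\gamma)\mathbb EX_k^2-2\mathbb E|X_k\bar\xi_k|+\tfrac12 .$$

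By summation and the Cauchy–Schwarz inequality, $\mathbb EX_k^2\ge k/2-2\gamma KV-2K\sqrt{VU}$ for $k<K$. Average over $k$ and divide by $K$. Since $K\ge2$ and $1/K\le\gamma$, we get $\frac18\le3\gamma V+2\sqrt{VU}$. One of the two terms is at least $\frac1{16}$. ∎

### B. The Hard Instance

Write $R=R(K,\rho)$. If $H>0$, let $s$ be the least index with $\theta_s\ge H/2$. It exists because $\theta_{M-1}\ge H$, and $s\ge1$ because $\theta_0=0$. Since $\alpha_s+\theta_{s-1}\ge H$,

$$\min\{\alpha_s,\theta_s\}\ge H/2.\tag{5}$$

If $H=0$, take $s=0$.

Let $\beta_0=R/(8\Delta)\le\beta/8$, and let $\zeta_j^2=\zeta^2\mu_j/\Gamma_s$ for $1\le j\le s$. For $w=(x',x'',x_0,\dots,x_s)$, define

$$f_m(w)=\frac\beta2x'^2+\frac{\beta_0}2x''^2+\frac\beta8\sum_{j=0}^sx_j^2+\sum_{j=1}^s\zeta_j\psi_j(m)x_j .$$

Initialize with $\beta x'^2=\beta_0x''^2=\Delta$ and all $x_j=0$. Each noise vector is $\pm\sigma$ in coordinate $x_0$, with an independent fair sign. Assumptions 2 and 3 hold.

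The coordinate $x'$ contributes $\beta\Delta(1-\eta\beta)^{2k}$ to $\|\nabla F(w^{(k)})\|^2$. Thus $\mathcal E\ge\beta\Delta/K$ always, and $\mathcal E\ge\beta\Delta\ge R$ if $\eta\ge2/\beta$.

The coordinate $x''$ contributes $\beta_0\Delta(1-\eta\beta_0)^{2k}$. Thus $\mathcal E\ge\beta_0\Delta/4=R/32$ if $\eta\beta_0K\le\frac12$.

In the remaining case, $\gamma=\eta\beta/4$ satisfies

$$\frac1K\le\frac{\beta\Delta}{RK}<\gamma<\frac12.\tag{6}$$

One of $\beta\Delta/K$, $Q$ and $H$ is at least $R/3$. The first case is already settled.

### C. The Case $Q\ge R/3$

We have $\partial_{x_0}F(w^{(k)})=-\gamma\sigma_\phi X_k$, where $X_k$ is as in Lemma 2 and $\sigma_\phi\xi_k$ is the noise in the leader's update. Since $p_m^{(k)}\ge1/(2M)$,

$$\sigma_\phi^2\,\mathbb E[\xi_k^2\mid\mathcal F_k]=\sigma^2\sum_mp_m^{(k)}\sum_jW_{mj}^2\ge\frac{\sigma^2\operatorname{tr}W^2}{2M}=\frac{\sigma_\phi^2}2 .$$

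Here $U=0$. Lemma 2 and (6) give $\mathcal E\ge\gamma\sigma_\phi^2/48\ge Q^2/(48R)\ge cR$.

### D. The Case $H\ge R/3$

For $1\le j\le s$, we have $\partial_{x_j}F(w^{(k)})=-\gamma\zeta_j\omega_jX_{j,k}$, where $X_{j,k}$ is the process of Lemma 2 driven by $\xi_k=\psi_j(m_k)$. The lemma applies because $p_m^{(k)}\ge1/(2M)$. Let $V_j$ and $U_j$ be its averages. Then

$$\mathcal E\ge\frac{\gamma^2\zeta^2}{\Gamma_s}\sum_{j=1}^s\mu_j^2V_j .$$

The conditional mean of $\psi_j(m_k)$ is $\operatorname{av}[t^{(k)}\psi_j]$. Bessel's inequality and (2) therefore give $\sum_jU_j\le\frac32\rho$.

Let $B=\{j:\gamma V_j\ge1/48\}$. If $\sum_{j\in B}\mu_j\ge\Gamma_s/2$, then (6) gives

$$\mathcal E\ge\frac{\gamma\zeta^2\mu_s}{96}\ge\frac{\alpha_s^2}{96R}.$$

Otherwise, use $V_j\ge1/(1024U_j)$ for $j\notin B$. The Cauchy–Schwarz inequality and (6) give

$$\mathcal E\ge\frac{\gamma^2\zeta^2}{1024\,\Gamma_s}\cdot\frac{(\sum_{j\notin B}\mu_j)^2}{\sum_{j\notin B}U_j}\ge\frac{\gamma^2\zeta^2\Gamma_s}{6144\,\rho}\ge\frac{\theta_s^3}{6144R^2}.$$

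By (5), both bounds are at least $cR$. ∎

## Appendix B: Proof of Theorem 1(b) and the Corollaries

### A. The Policy and Its Overhead

Fix $r$ with $r=0$ or $\mu_r>\mu_{r+1}$. The smallest minimizer in $H$ has this property: if $\mu_r=\mu_{r+1}$, then $r-1$ does at least as well.

For $r\ge1$, put

$$a_m=\frac{(\omega_j\psi_j(m))_{j\le r}}{\sqrt{\kappa\Gamma_r}},\qquad\delta=\frac{\sqrt{\kappa\rho}}2 .$$

These vectors sum to zero, and they satisfy $\|a_m\|\le1$ and $\operatorname{av}[\|a\|^2]=1/\kappa$. For $r=0$, take $a_m=0$, which yields equal shares.

Restart Algorithm 1 every $n\le K$ rounds, and let $\eta=1/(8\beta n)$. By (2) and part 1 of Theorem 2, $\mathbb E\,O^{(k)}\le2\delta^2/\kappa\le\rho$. Hence the policy is $\rho$-admissible.

### B. Partial Sums in One Window

Condition on the history at the start of a window, and number its rounds from $0$. Let $w$ be its first model and $G=\nabla F(w)$. Write $\|\cdot\|_{L^2}$ for the conditional root mean square.

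The map $h_m=\sum_jW_{mj}\nabla f_j$ is $\beta$-Lipschitz. With $\hat g_j=\frac1M\sum_m\psi_j(m)\nabla f_m(w)$, we have

$$h_m(w)-G=\sum_{j=1}^{M-1}\omega_j\psi_j(m)\hat g_j,\qquad\sum_j\|\hat g_j\|^2\le\zeta^2 .$$

Define

$$D_k=\sum_{l<k}\Big(h_{m_l}(w)-G+\sum_jW_{m_lj}\nu_j^{(l)}\Big).$$

We bound its three parts for $k\le n$, applying Theorem 2 to each coordinate of $\mathbb R^d$.

- By part 2, the modes $j\le r$ have second moment at most $C\delta^{-2}\kappa\Gamma_r\zeta^2=4C\Gamma_r\zeta^2/\rho$.
- By part 3, the modes $j>r$ have second moment at most $Cn\mu_{r+1}\zeta^2$.
- The noise terms are martingale differences. Since $p_m^{(l)}\le3/(2M)$, their sum has second moment at most $\frac32n\sigma_\phi^2$.

Thus $\|D_k\|_{L^2}\le ns$ for all $k\le n$, where

$$s^2=C\Big(\frac{\zeta^2\Gamma_r}{\rho n^2}+\frac{\zeta^2\mu_{r+1}+\sigma_\phi^2}n\Big).$$

### C. Convergence Analysis

We now use the window argument of [9]. By (1),

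$$w^{(k)}-w=-\eta(kG+D_k+E_k),\qquad\|E_k\|\le\beta\sum_{l<k}\|w^{(l)}-w\| .$$

The finite quantity $A=\beta\max_{k\le n}\|w^{(k)}-w\|_{L^2}$ therefore satisfies $A\le(\|G\|+s+A)/8$. Hence $A\le(\|G\|+s)/7$, and

$$\mathbb E\|\nabla F(w^{(k)})\|^2\le(\|G\|+A)^2\le2(\|G\|^2+s^2).\tag{7}$$

Also $w^{(n)}=w-(G+e)/(8\beta)$, where $\|e\|_{L^2}\le s+A\le(\|G\|+8s)/7$. Smoothness gives

$$\mathbb EF(w^{(n)})\le F(w)-\frac{\|G\|^2-\mathbb E\|e\|^2}{16\beta}\le F(w)-\frac{47\|G\|^2-128s^2}{784\,\beta}.$$

Complete the last window for the purpose of analysis, and sum over the $J=\lceil K/n\rceil$ windows. The mean of $\mathbb E\|G\|^2$ over the windows is at most $17\beta\Delta/J+3s^2$. By (7) and $nJ\le2K$,

$$\mathcal E\le34\beta\Delta n/K+16s^2.\tag{8}$$

Let

$$x=\max\Big\{1,\ \Big(\frac{K\zeta^2\Gamma_r}{\rho\beta\Delta}\Big)^{1/3},\ \Big(\frac{K(\zeta^2\mu_{r+1}+\sigma_\phi^2)}{\beta\Delta}\Big)^{1/2}\Big\}.$$

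If $x\le K$, take $n=\lceil x\rceil$, so that (8) gives $\mathcal E\le C\beta\Delta x/K$. If $x>K$, use equal shares and $\eta=0$, so that $\mathcal E=\|\nabla F(w^{(0)})\|^2\le2\beta\Delta$. In both cases,

$$\mathcal E\le C\min\{\beta\Delta,\ \beta\Delta/K+Q+\alpha_{r+1}+\theta_r\}.\tag{9}$$

Choosing the smallest minimizer $r$ proves Theorem 1(b). ∎

### D. The Corollaries

Equal shares are $\rho$-admissible for every $\rho$, and $H\to\alpha_1$ as $\rho\downarrow0$. Theorem 1(a) and the case $r=0$ of (9) therefore give their rate.

For the fixed parameters of Corollary 1, we have $H=\Theta(\min\{K^{-1/2},\rho^{-1/3}K^{-2/3}\})$. When $\rho>1/\kappa$, we use the policy for $1/\kappa$, which changes only the constant. This proves Corollary 1.

For $\epsilon<\beta\Delta$, the inequality $R\le\epsilon$ forces each of $\beta\Delta/K$, $Q$, $\alpha_{r+1}$ and $\theta_r$ to be at most $\epsilon$ for some $r$. Conversely, these four bounds imply $R\le4\epsilon$. Solving them for $K$ and applying Theorem 1 proves Corollary 2. ∎

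## Appendix C: Proof of Lemma 1 and Theorem 2

### A. Proof of Lemma 1

Draw $u$ uniformly and $g\sim N(0,1)$ independently. Put $Y=8(g+\bar q(u))$ and $p_i=(1+t_i)/M$, noting that $|t_i|\le\frac12$. Since $\mathbb E[g\mathbf 1\{g\ge1\}]>0.24$ and $\mathbb P(g\ge1)<0.16$,

$$I_u:=\mathbb E[Y\mathbf 1\{g\ge1\}\mid u]>\tfrac32\ge1+t_u .$$

Let $\mathcal C$ be the event that $g\ge1$ and that a further coin, with success probability $(1+t_u)/I_u$, succeeds. Then $\mathbb E[Y\mathbf 1_{\mathcal C}\mid u]=1+t_u$. As $Y\ge7$ on $\mathcal C$, the probability $\pi_u=\mathbb P(\mathcal C\mid u)$ is at most $(1+t_u)/7$.

On $\mathcal C$, set $m=u$. Otherwise, draw $m$ independently from the probability vector

$$\varrho_i=\frac{p_i-\pi_i/M}{1-\operatorname{av}[\pi]}.$$

Then $\mathbb P(m=i)=p_i$, and

$$\mathbb E[Yb(u)\mathbf 1\{m=i\}]=p_ib(i)+\varrho_i\operatorname{av}[(8\bar q-1-t)\,b].$$

The function $8\bar q-1-t$ is constant, so the last term vanishes. This proves (3). ∎

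### B. The Gaussian Cascade

Fix $v_1,\dots,v_n$ in the unit ball, and let $g=(g_1,\dots,g_n)$ be standard Gaussian. Set $X_0^j=0$ and $z^1_k=g_k$. For $j,k\ge1$, define

$$\ell_k^j=c_j\langle v_k,X^j_{k-1}\rangle,\qquad X_k^j=X^j_{k-1}+(z_k^j-\ell_k^j)v_k,\qquad z_k^{j+1}=\ell_k^j-\operatorname{clip}_j(\ell_k^j),$$

and let $q_k=-\sum_j\operatorname{clip}_j(\ell^j_k)$. By induction, $X_k^j=0$ for $j>k$, so all sums over $j$ are finite. Telescoping gives

$$g_k+q_k=\sum_j(z_k^j-\ell_k^j),\qquad\sum_{l\le k}(g_l+q_l)v_l=\sum_jX_k^j.\tag{10}$$

**Lemma 3.** For all $k\le n$, unit vectors $e\in\mathbb R^r$ and $y\in\mathbb R^n$:

(i) $|q_k|\le\tau$ and $\|q_k\|_{L^2}\le\tau\|v_k\|/7$.

(ii) $\big\|\sum_{l\le k}(g_l+q_l)\langle e,v_l\rangle\big\|_{L^2}\le16/\tau$.

(iii) $\big\|\sum_ly_l(g_l+q_l)\big\|_{L^2}\le\frac83\|y\|$.

*Proof.* Fix a level and omit its index. Since $c\|v_k\|^2\le1$,

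$$c\|X_k\|^2-c\|X_{k-1}\|^2\le2(z_k-\ell_k)\ell_k+(z_k-\ell_k)^2=z_k^2-\ell_k^2 .$$

This is the energy inequality of the least-mean-squares filter [18]. Summing it shows that the linear maps $z^j\mapsto\ell^j$ and $z^j\mapsto\sqrt{c_j}X_k^j$, defined on $\mathbb R^n$, are contractions. The scalar map $x\mapsto x-\operatorname{clip}_j(x)$ is odd and $1$-Lipschitz. Hence each $z^j$ and $\ell^j$ is an odd, $1$-Lipschitz function of $g$.

We claim that

$$\mathbb E\,z^j(z^j)^\top\preceq\varepsilon_jI,\qquad\varepsilon_j=16^{1-j}.\tag{11}$$

This holds for $j=1$. If it holds for $j$, the two contractions give

$$\mathbb E\,\ell^j(\ell^j)^\top\preceq\varepsilon_jI,\qquad\mathbb E\,X_k^j(X_k^j)^\top\preceq\frac{\varepsilon_j}{c_j}I,\qquad\mathbb E(\ell_k^j)^2\le c_j\varepsilon_j\|v_k\|^2.\tag{12}$$

By Chebyshev's inequality, $\mathbb P(|\ell_k^j|\ge\tau_j)\le c_j\varepsilon_j/\tau_j^2=\varepsilon_{j+1}$.

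Consider $Z(g)=\langle y,z^{j+1}(g)\rangle$. If $|\ell_k^j(g)|<\tau_j$, then $z_k^{j+1}$ vanishes in a neighborhood of $g$. Near $g$, only the other coordinates of $y$ contribute to $Z$. As $z^{j+1}$ is $1$-Lipschitz, almost everywhere

$$\|\nabla Z(g)\|^2\le\sum_ky_k^2\,\mathbf 1\{|\ell_k^j(g)|\ge\tau_j\}.$$

The Gaussian Poincaré inequality [19] states that $\operatorname{Var}Z\le\mathbb E\|\nabla Z\|^2$ for a Lipschitz function of a standard Gaussian vector. Since $Z$ is odd, its mean is zero. Thus $\mathbb EZ^2\le\varepsilon_{j+1}\|y\|^2$, which proves (11).

Finally, apply the triangle inequality in $L^2$ to the definition of $q_k$ and to (10), using (11) and (12). The three claims follow from $\sum_j\tau_j=\tau$ and

$$\sum_j\sqrt{c_j\varepsilon_j}=\frac\tau7,\qquad\sum_j\sqrt{\frac{\varepsilon_j}{c_j}}=\frac{16}\tau,\qquad2\sum_j\sqrt{\varepsilon_j}=\frac83 .\qquad∎$$

### C. Proof of Theorem 2

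Let $\mathcal G_{k-1}$ be the history of the winners and all replicas before round $k$. Let $q_k^i(\cdot)$ be the function computed in step 1 of that round. We have $|8q_k^i(u)|\le8\tau=\delta/2$. Hence Lemma 1 applies, and $|t_m^{(k)}|\le\delta$.

Given $\mathcal G_{k-1}$, the triple $(m_k,u_k^i,g_k^i)$ has the law in Lemma 1. Thus, for each fixed $i$, the pairs $(u_k^i,g_k^i)_{k\le n}$ are i.i.d., with independent uniform and Gaussian components. Conditionally on its whole index sequence, replica $i$ is therefore exactly the cascade of Lemma 3, with $v_k=a_{u_k^i}$ and $q_k=q_k^i(u_k^i)$.

Convexity and Lemma 3(i) now give part 1:

$$\mathbb E\operatorname{av}[(t^{(k)})^2]\le\frac{64}n\sum_i\mathbb E\,q_k^i(u_k^i)^2\le\frac{64\tau^2}{49}\operatorname{av}[\|a\|^2]\le\delta^2\operatorname{av}[\|a\|^2].$$

Next, let $\operatorname{av}[b]=0$. Put $Y_k^i=8(g_k^i+q_k^i(u_k^i))$ and

$$d_k=\frac1n\sum_iY_k^i\,b(u_k^i)-b(m_k).$$

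Given $\mathcal G_{k-1}$ and $m_k$, the $n$ pairs $(u_k^i,g_k^i)$ are independent and identically distributed. Averaging over $i$ and using (3) gives $\mathbb E[d_k\mid\mathcal G_{k-1},m_k]=0$. Conditional independence then gives

$$\mathbb Ed_k^2\le\frac1{n^2}\sum_i\mathbb E\big(Y_k^ib(u_k^i)\big)^2\le\frac{64(1+\tau^2)}n\operatorname{av}[b^2]\le\frac{65}n\operatorname{av}[b^2].$$

The $d_k$ are martingale differences. Hence, for $k\le n$,

$$\Big\|\sum_{l\le k}b(m_l)\Big\|_{L^2}\le\max_i\Big\|\sum_{l\le k}Y_l^i\,b(u_l^i)\Big\|_{L^2}+9\sqrt{\operatorname{av}[b^2]} .$$

For $b(m)=\langle e,a_m\rangle$ with $\|e\|=1$, Lemma 3(ii) bounds the right side by $2048/\delta+9$. This proves part 2.

For general $b$, apply Lemma 3(iii) with $y_l=b(u_l^i)\mathbf 1\{l\le k\}$, and then average over the indices. The right side is at most $31\sqrt{k\operatorname{av}[b^2]}$, which proves part 3. ∎

## Appendix D: Proof of Theorem 3

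Constants in this appendix may depend on $D$.

### A. The Spectrum

The eigenvalues of $\Lambda$ are

$$\lambda_x=1-\frac1D\sum_{i=1}^D\sin^2(\pi x_i/L),$$

indexed by the integer points $x\in(-L/2,L/2]^D$. From $0\le\lambda_x\le\exp(-4\|x\|^2/(DL^2))$ we get $\Gamma\le C(L/\sqrt\phi)^D=CN$.

At least $5^{-D}N$ nonzero points satisfy $\|x\|_\infty\le L/(5\sqrt\phi)$. Each of them has $\lambda_x\ge1-0.4/\phi$, so $\lambda_x^{2\phi}\ge0.36$. For every $r$, it follows that $\mu_{r+1}\ge0.36$ or $\Gamma_r\ge cN$. This gives the lower bound in (4), and the choices $r=0$ and $r=M-1$ give the upper bound. It also shows that

$$\Gamma':=\sum_j\mu_j^2\asymp\Gamma\asymp N .$$

### B. Arbitrary Leader Rules

Use the instance of Appendix A with $R=R(K,1)$ and $s=M-1$. The reduction to (6) does not involve the leader rule. The case $Q\ge R/3$ is also unchanged, because $\sum_jW_{mj}^2$ is now the same for all $m$. It remains to treat $H\ge R/3$.

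Let $y_k=(\partial_{x_j}F(w^{(k)}))_{j\ge1}$ and $v_m=(\zeta_j\omega_j\psi_j(m))_{j\ge1}$. Then

$$y_{k+1}=(1-\gamma)y_k-\gamma v_{m_k},\qquad\langle v_m,v_{m'}\rangle=\frac{\zeta^2}\Gamma\big(M(W^4)_{mm'}-1\big).$$

The entries of $W^4$ are nonnegative, and $M(W^4)_{mm}=1+\Gamma'$. For any $P$ leaders and any weights $b_l\ge0$, therefore,

$$\Big\|\sum_{l=1}^Pb_lv_{m_l}\Big\|^2\ge\frac{\zeta^2}\Gamma\Big((1+\Gamma')\sum_lb_l^2-\big(\sum_lb_l\big)^2\Big)\ge\frac{\zeta^2}\Gamma(1+\Gamma'-P)\sum_lb_l^2 .$$

Take $P=1+\lfloor\min\{\Gamma'/2,\,1/(4\gamma)\}\rfloor$. The weights $(1-\gamma)^l$ with $l<P$ are at least $\frac34$. So, for every leader sequence,

$$2\|y_{k+P}\|^2+2\|y_k\|^2\ge\|y_{k+P}-(1-\gamma)^Py_k\|^2\ge\frac9{32}\,\frac{\Gamma'}\Gamma\,\gamma^2\zeta^2P .$$

By (6), $K\ge3$ and $P\le1+K/4$, so $K-P\ge K/3$. Summing over $0\le k<K-P$ and using (6) and (4) gives

$$\mathcal E\ge c\,\zeta^2\min\{\gamma,\ \gamma^2N\}\ge c'\min\{H^2/R,\ H^3/R^2\}\ge c''R .\qquad∎$$
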